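# On Holding Opinions near Heterogeneous Targets: A Sharp 5/4 Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner repeatedly pulls each agent of a social network toward a target opinion, at a linear cost, and the agents then average their opinions. When the targets differ between agents, averaging undoes the planner's work and some error persists. We study the smallest long-run error, in the maximum norm, that a given average budget can buy. For noiseless dynamics with a positive mixing matrix, we compute in polynomial time a constant input whose error is at most $5/4+\delta$ times that of the best time-varying schedule, using at most four times the budget. With the same budget the factor is $2+\delta$. No amount of extra budget lowers the constant $5/4$. On an eight-agent tree, a periodic schedule beats every constant input by a factor arbitrarily close to $5/4$. On general networks, approximating the optimal error within any smaller factor is NP-hard. The guarantees also hold for unknown susceptibilities, provided that the mixing matrix is known and invertible and opinions are observed exactly.

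## I. INTRODUCTION

We consider a planner who wants different members of a social network to hold different opinions. In each round the planner pays to move agents toward their own targets, and the agents then influence one another. We ask how closely the targets can be held with a given budget, and how complicated a good policy has to be.

Such objectives arise when the desired behavior depends on the person, as with individual dietary advice or household energy targets. A common target is an equilibrium of the network and costs nothing to keep. A heterogeneous target is eroded in every round. Moreover, helping one agent may push its neighbors away from their targets.

Paul, Cruz Juarez, Deshmukh and Savla [1], building on the campaign model of [2], analyze these dynamics for a common target. They relate budget to accuracy for a family of geometric schedules and estimate unknown susceptibilities online. They leave budget-aware control for heterogeneous targets as future work. That is the problem treated here.

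Other work allocates a budget across agents and time to promote one opinion [3], [4], or selects fixed susceptibilities to optimize the sum of opinions [5]. Opinion profiles are maintained or tracked in [6], [7], but with additive inputs. In the model of [1], an input can only shrink an agent's current error. For positive systems, multiplicative inputs of this kind lead to convex design problems [8], [9]. That convexity relies on signals having one sign, whereas heterogeneous targets create a drift with both signs. We know of no earlier guarantee relative to the optimal schedule in this setting.

**Contributions.** We assume noiseless dynamics and an entrywise positive mixing matrix.

1. For every $K\in[1,4]$, a polynomial-time algorithm finds a constant input that costs at most $KB$ per round. Its long-run error is at most $1+1/K+\delta$ times that of any schedule of average cost $B$ (Theorem 1). At equal budget, a semidefinite program gives the factor $2$ even against schedules judged by root-mean-square error (Theorem 2).
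2. The resulting factor $5/4$ is optimal for constant inputs (Theorem 3), and improving it is NP-hard (Theorem 4). Both statements hold on undirected Friedkin–Johnsen networks with unlimited budget. We do not claim that $1+1/K$ is optimal for $K<4$.
3. With a known invertible mixing matrix and exact observations, the guarantee of Theorem 1 is attained without knowing the susceptibilities and without persistent excitation (Theorem 5).

Section II states the problem. Section III shows that every accurate schedule confines each agent to a short, computable interval. Section IV uses this to construct the input, and Section V proves the lower bounds. Section VI gives the online algorithm, and Section VII concludes.

## II. PRELIMINARIES

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\circ$ for the entrywise product. Also, $t_+=\max(t,0)$ and $\operatorname{osc}(y)=\max_i y_i-\min_i y_i$. Algorithmic statements assume rational data.

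**Opinion Dynamics.** The opinions $x(t)\in[0,1]^N$ follow the model of [1],

$$x(t)=V\big[(I-HU(t))\,x(t-1)+HU(t)\,d\big].\tag{1}$$

Here $H=\operatorname{diag}(h_i)$ holds the susceptibilities $h_i>0$, and $U(t)=\operatorname{diag}(u(t))$ is the input. The target $d\in[0,1]^N$ is any nonconstant vector. Put $r=\operatorname{osc}(d)/2\in(0,1/2]$.

We assume that $V$ is row-stochastic and that $v=\min_{i,j}V_{ij}>0$. The main example is the Friedkin–Johnsen (FJ) matrix

$$V=(I-\Lambda W)^{-1}(I-\Lambda),\tag{2}$$

where $W$ is the row-stochastic matrix of a strongly connected graph and $\Lambda=\operatorname{diag}(\lambda_i)$ with $0<\lambda_i<1$. This matrix is also invertible.

The stationary distribution $\pi$ of $V$ satisfies $\pi_i\ge v$. Since $\operatorname{osc}(Vy)\le(1-v)\operatorname{osc}(y)$, we have

$$x=V(x+g)\quad\Longrightarrow\quad\operatorname{osc}(x)\le 2\|g\|/v.\tag{3}$$

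A schedule is *admissible* if $0\le u_i(t)\le\bar u_i$, for given caps $0<\bar u_i\le1/h_i$. The choice $\bar u_i=1/h_i$ is the constraint of [1]. We call $a_i(t)=h_iu_i(t)$ the *gain*. It lies in $[0,\kappa_i]$, where $\kappa_i=h_i\bar u_i\le 1$. In terms of the error $e=x-d$, (1) reads

$$z(t)=(\mathbf 1-a(t))\circ e(t-1),\qquad e(t)=Vz(t)+b,\qquad b=Vd-d.\tag{4}$$

The drift satisfies $b\ne0$ and $\pi^\top b=0$.

**Cost and Accuracy.** The average cost and long-run error of a trajectory are

$$c=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i u_i(t),\qquad \mathcal E=\limsup_{t\to\infty}\|e(t)\|.$$

For $B>0$, let $\epsilon^*(B)$ be the infimum of $\mathcal E$ over all initial opinions and all admissible schedules with $c\le B$. This benchmark includes feedback policies, since each one generates a schedule. From $b=e(t)-Vz(t)$ we obtain

$$\epsilon^*(B)\ge\|b\|/2>0.\tag{5}$$

**Problem Statement.** *Known susceptibilities:* find an input whose error is close to $\epsilon^*(B)$ from every initial condition, and determine how close constant inputs and efficient algorithms can come. *Unknown susceptibilities:* attain the same error online.

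## III. ANALYSIS OF SYSTEM DYNAMICS

### A. Equilibria under Constant Input

**Lemma 1.**

*(i) Let $a\neq0$ be a constant admissible gain and let $M=V(I-\operatorname{diag}a)$. From every initial condition, $e(t)$ converges exponentially to the same point $e^a$. For every $y\in\mathbb R^N$,*

$$\|e^a-y\|\le\frac{\|My+b-y\|}{v\|a\|_1}.$$

*(ii) For $\sigma,B>0$, one can compute in polynomial time a nonzero admissible constant input with cost at most $B$ and error at most $r+\sigma$.*

*Proof.* The matrix $M$ is nonnegative, with row sums at most $1-v\|a\|_1$. The contraction principle gives (i).

For (ii), let $i$ and $j$ have the largest and smallest targets. Set $a_i=\tau/\pi_i$ and $a_j=\tau/\pi_j$, and set all other gains to zero, where

$$\tau=\min\{\sigma v^2/2,\ v\min\nolimits_k\kappa_k,\ vB\min\nolimits_k h_k/2\}.$$

This input is admissible and costs at most $B$. Its equilibrium satisfies $x=V(x-a\circ(x-d))$. Multiplying by $\pi^\top$ gives $x_i+x_j=d_i+d_j$, and (3) gives $\operatorname{osc}(x)\le2\tau/v^2\le\sigma$. Every opinion is therefore within $\sigma$ of $(d_i+d_j)/2$. ∎

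We also need to solve two piecewise affine equations. For this we use path following, as in Katzenelson's method for resistor networks [10]. Given $\epsilon>0$, let $\operatorname{clip}$ denote coordinatewise projection onto $[0,\epsilon]$.

**Lemma 2.** *Let $G(y)=(G_i(y_i))_i$, where each $G_i$ is continuous and piecewise affine with at most three breakpoints. Suppose that all slopes lie in $[0,1)$, or that $G=\operatorname{clip}$. Then a solution of $y=VG(y)+b$ exists and can be computed in polynomial time.*

*Proof.* We follow a solution of $y=VG(y)+b+t\mathbf 1$ as $t$ increases to $0$. Let $D$ be the diagonal matrix of the current right slopes. If $D\ne I$, then $\|VD\|<1$ and

$$\frac{dy}{dt}=(I-VD)^{-1}\mathbf 1\ge\mathbf 1 .$$

In particular, the leftmost pieces give a solution for all sufficiently negative $t$.

The case $D=I$ can occur only for $G=\operatorname{clip}$. It means that $y=Vy+b+t\mathbf 1$, and multiplying by $\pi^\top$ gives $t=0$. So the path continues until $t=0$. All coordinates increase along it, and hence at most $3N$ breakpoints are crossed. Each segment is found by solving a linear system in the original data. ∎

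### B. Confinement under Time-Varying Input

An error bound $\epsilon$ appears to leave each agent an interval of width $2\epsilon$. In fact only a window of width $\epsilon$ can be used, and this window is the same for all schedules.

**Lemma 3 (Windows).** *Let $0<\epsilon<2r$. One can compute in polynomial time a vector $w\in[0,\epsilon]^N$ with the following property. On every admissible trajectory with $\mathcal E\le\epsilon$, all limit points of $e_i(t)$ lie in $[w_i-\epsilon,\,w_i]$.*

*Proof.* Solve $y=V\operatorname{clip}(y)+b$ by Lemma 2 and put $w=\operatorname{clip}(y)$. Then

$$w=\operatorname{clip}(Vw+b).\tag{6}$$

Let $\bar e_i=\limsup_t (e_i(t))_+\in[0,\epsilon]$. Since $z_j(t)\le(e_j(t-1))_+$, (4) gives $\bar e\le\operatorname{clip}(V\bar e+b)$.

Suppose that $\Delta=\max_i(\bar e_i-w_i)>0$. At a maximizing index $i$,

$$\Delta\le\operatorname{clip}(V\bar e+b)_i-\operatorname{clip}(Vw+b)_i\le\big(V(\bar e-w)\big)_i\le\Delta .$$

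Equality in the last step and positivity of $V$ force $\bar e-w=\Delta\mathbf 1$, so every index is maximizing. Equality in the middle step then forces $(Vw+b)_i\in[0,\epsilon]$ for all $i$. Hence $w=Vw+b$, which makes $d+w$ constant. This gives $2r=\operatorname{osc}(w)\le\epsilon$, a contradiction. Thus $\bar e\le w$.

The vector $\epsilon\mathbf 1-w$ solves (6) with $-b$ in place of $b$. The same argument applied to $-e$ gives the lower endpoint. ∎

Each window contains $0$, so it also contains the limit points of $z_i(t)$.

## IV. CONTROL DESIGN UNDER A BUDGET

### A. Comparing an Equilibrium with a Schedule

Fix $s\in[1/4,1]$ and $0<\epsilon<r$, and let $w$ be given by Lemma 3. Suppose that some admissible trajectory has $c\le B$ and $\mathcal E\le\epsilon$. We call it the *reference*. The algorithm will not know it.

Choose horizons along which its average cost tends to $c$ and the empirical law of $(e(t-1),a(t))$ converges weakly. Let $(\mathsf e,\mathsf a)$ have the limit law, and set $\mathsf z=(\mathbf 1-\mathsf a)\circ\mathsf e$. The empirical laws of $e(t)$ and $e(t-1)$ have the same limit. Together with Lemma 3, this gives

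$$V\mathsf z+b\ \text{ has the law of }\ \mathsf e,\qquad \mathsf e_i,\mathsf z_i\in[w_i-\epsilon,w_i].\tag{7}$$

We summarize the reference by $p^*=(\alpha^*,\beta^*)$, where $\alpha^*=\mathbb E\,\mathsf a$ and $\beta^*=(w-\mathbb E\,\mathsf z)/\epsilon$. This point belongs to the polytope

$$\mathcal P=\Big\{(\alpha,\beta):\ 0\le\alpha_i\le\kappa_i,\ \ 0\le\beta_i\le1,\ \ \sum_i\alpha_i/h_i\le B\Big\}.$$

Any guess $p=(\alpha,\beta)\in\mathcal P$ defines set points, gain limits and local rules:

$$\zeta_i=w_i-\epsilon\beta_i,\qquad k_i=\min\{\kappa_i,\alpha_i/s\},\qquad F_i(y)=\operatorname{median}\{\zeta_i,\ y,\ (1-k_i)y\}.\tag{8}$$

Thus $F_i$ moves the error $y$ as close to $\zeta_i$ as a gain in $[0,k_i]$ allows.

We compare a number $y$ with a random variable $X$ through the quantity

$$S(y,X)=\frac{\mathbb E(y-X)_+}{\epsilon}-s .$$

Expected shortfalls of this form are standard in the theory of convex risk measures [11]. The next lemma shows that, for the correct guess $p=p^*$, the rule $F_i$ preserves the inequality $S\le0$. For a wrong guess, the defect is linear in $p^*-p$.

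**Lemma 4 (One agent).** *Fix $p\in\mathcal P$, an agent $i$ and $y\in\mathbb R$. There are a number $\theta\in[0,1]$ and vectors $\ell,\ell'\in\mathbb R^{2N}$ of $1$-norm at most one, computable without knowing the reference, such that*

$$S(\zeta_i,\mathsf z_i)\le\ell'^\top(p^*-p),\tag{9}$$

$$S(F_i(y),\mathsf z_i)\le\theta\,S(y,\mathsf e_i)+\ell^\top(p^*-p).\tag{10}$$

*Proof.* We drop the index $i$. On the window, the convex function $t\mapsto(\zeta-t)_+$ lies below its chord $(1-\beta)(w-t)$. Hence

$$\frac{\mathbb E(\zeta-\mathsf z)_+}{\epsilon}\le(1-\beta)\beta^*=\beta(1-\beta)+(1-\beta)(\beta^*-\beta).$$

Since $\beta(1-\beta)\le1/4\le s$, this proves (9).

For (10), write $y'=F(y)$. If $y'>\zeta$, then $y'=\min\{y,(1-k)y\}$. There are three cases.

*Case 1: $y'\le\zeta$.* Then (10) follows from (9), with $\theta=0$ and $\ell=\ell'$.

*Case 2: $y'>\zeta$, and either $y\le0$ or $k=\kappa$.* The function $f(t)=\min\{t,(1-\kappa)t\}$ is nondecreasing and $1$-Lipschitz. We have $y'=f(y)$ and $\mathsf z\ge f(\mathsf e)$. Hence $(y'-\mathsf z)_+\le(y-\mathsf e)_+$, and we take $\theta=1$ and $\ell=0$.

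*Case 3: $y'>\zeta$, $y>0$ and $k=\alpha/s$.* Now $y'=(1-k)y$. Put

$$\rho=\frac{y}{y+\epsilon-w}\in(0,1].$$

Since $\mathsf e\ge w-\epsilon$, we have $y\ge\rho(y-\mathsf e)$. Therefore

$$(y'-\mathsf e)_+\le(1-k\rho)(y-\mathsf e)_+ .$$

Convexity gives $(y'-\mathsf z)_+\le(y'-\mathsf e)_++\mathsf a y$. The inequality $\mathsf z\ge\mathsf e-\mathsf aw$ gives the same bound with $\mathsf aw$ in place of $\mathsf ay$.

We also have $\min\{y,w\}\le\epsilon\rho$. For $y\le w$ this holds because the denominator of $\rho$ is at most $\epsilon$. For $y>w$ it is equivalent to $(\epsilon-w)(y-w)\ge0$. Combining these bounds,

$$(y'-\mathsf z)_+\le(1-k\rho)(y-\mathsf e)_++\epsilon\rho\,\mathsf a .$$

Taking expectations and using $ks=\alpha$, we obtain

$$S(y',\mathsf z)\le(1-k\rho)\,S(y,\mathsf e)+\rho(\alpha^*-\alpha).\qquad∎$$

We now pass from one agent to the network. For $\gamma\in(0,1)$, use Lemma 2 to solve

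$$y=V\big[(1-\gamma)F(y)+\gamma\zeta\big]+b.\tag{11}$$

This is the equilibrium equation of the rules (8), with a small leak that makes it contractive.

**Lemma 5 (Network).** *Given $p\in\mathcal P$, one can compute in polynomial time, without knowing the reference, a vector $g$ with $\|g\|_1\le1/\gamma$ and*

$$\|y\|\le(1+s)\epsilon+\epsilon\,g^\top(p^*-p).\tag{12}$$

*Proof.* Let $\psi_i=S(y_i,\mathsf e_i)$. By (7), (11) and convexity of the positive part,

$$\psi_i\le\sum_jV_{ij}\big[(1-\gamma)S(F_j(y_j),\mathsf z_j)+\gamma S(\zeta_j,\mathsf z_j)\big].$$

Apply Lemma 4 to each agent. Let $\Theta=\operatorname{diag}(\theta_j)$, and let $L$ have rows $((1-\gamma)\ell_j+\gamma\ell_j')^\top$. Then

$$\psi\le(1-\gamma)V\Theta\psi+VL(p^*-p).$$

The matrix $R=(I-(1-\gamma)V\Theta)^{-1}$ is nonnegative and has norm at most $1/\gamma$. Thus $\psi\le RVL(p^*-p)$.

Since $\mathsf e_i\le\epsilon$, we have $y_i\le(1+s)\epsilon+\epsilon\psi_i$. If $\|y\|=y_i$ for some $i$, we take $g^\top$ to be row $i$ of $RVL$.

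Otherwise, negate $\mathsf e,\mathsf z,b,y$ and $\zeta$. Replace $w,\beta,\beta^*$ by $\epsilon\mathbf 1-w,\ \mathbf 1-\beta,\ \mathbf 1-\beta^*$. Relations (7), (8) and (11) are preserved, so the same argument applies. ∎

### B. Computing a Near-Optimal Constant Input

By (12), each guess gives either a good equilibrium or a half-space containing $p^*$. This fits the round-or-cut scheme of Carr et al. [12].

We use the following property of the central-cut ellipsoid method [13, Sec. 3.2]. Let $\mathcal Q\subseteq[0,1]^n$ be a convex body of volume at least $\nu$. Suppose that an oracle, given a point $p$, either stops the method or returns a nonzero $g$ with $g^\top(p'-p)\ge0$ for all $p'\in\mathcal Q$. Then the oracle stops the method after polynomially many queries. The number of queries, their bit length and the remaining work are polynomial in $n$, $\log(1/\nu)$ and, for the work, the length of the oracle's answers.

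**Theorem 1.** *Let $K\in[1,4]$, $B>0$ and $\delta\in(0,1]$. In time polynomial in the input length and $\log(1/\delta)$, one can compute an admissible constant input $u$ with $\sum_iu_i\le KB$ and the following property. From every initial condition, the opinions converge exponentially, and*

$$\lim_{t\to\infty}\|x(t)-d\|\le\Big(1+\frac1K+\delta\Big)\,\epsilon^*(B).$$

*Proof.* Put $s=1/K$, $\sigma=\delta\|b\|/10$ and $\gamma=v^2\sigma^2$. We construct a test that, given $\epsilon>0$, either fails or returns a nonzero admissible constant input with cost at most $KB$ and error at most $(1+s)\epsilon+3\sigma$. The test will never fail when $\epsilon>\epsilon^*(B)$.

If $(1+s)\epsilon+2\sigma>r$, the test returns the input of Lemma 1(ii). Otherwise $\epsilon<r$. The test then computes $w$ and runs the ellipsoid method on the guesses $p$. A point outside $\mathcal P$ is cut off by a violated constraint. For $p\in\mathcal P$, it solves (11) and takes one of two steps.

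*Rounding.* Suppose that $\|y\|\le(1+s)\epsilon+\sigma$. Choose $a_i\in[0,k_i]$ with $F_i(y_i)=(1-a_i)y_i$, and return $u_i=a_i/h_i$. This input is admissible and costs at most $B/s=KB$.

Let $\xi=\gamma(\zeta-F(y))$. Both $\|y\|$ and $\|\zeta\|$ are at most $1/2$, so $\|\xi\|\le\gamma$. Equation (11) becomes

$$d+y=V(d+y-a\circ y+\xi).$$

Since $\|y\|\le r-\sigma$, (3) gives

$$2\sigma\le\operatorname{osc}(d+y)\le(\|a\|_1+2\gamma)/v .$$

Hence $\|a\|_1\ge v\sigma$. Lemma 1(i) now gives $\|e^a-y\|\le\gamma/(v^2\sigma)=\sigma$, so the input has the required error.

*Cutting.* Suppose that $\|y\|>(1+s)\epsilon+\sigma$. The test cuts with the vector $g$ of Lemma 5, and fails if $g=0$.

If $\epsilon>\epsilon^*(B)$, a reference exists, and (12) gives $g^\top(p^*-p)>\sigma$. Consider

$$\mathcal Q=p^*+\gamma\sigma(\mathcal P-p^*)\subseteq\mathcal P .$$

Every $p'\in\mathcal Q$ has $\|p'-p^*\|\le\gamma\sigma$, and therefore $g^\top(p'-p)>0$. So $\mathcal Q$ is never cut. Its volume is at least

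$$\nu=(\gamma\sigma)^{2N}\prod_i\min\{\kappa_i,h_iB/N\}.$$

Thus rounding occurs within a known polynomial number of queries. If that number is exceeded, the test fails.

*Search over $\epsilon$.* The test succeeds for $\epsilon\ge r$. Bisection finds an integer $j\ge1$ such that the test succeeds at $j\sigma$, and either $j=1$ or it fails at $(j-1)\sigma$. Then $j\sigma\le\epsilon^*(B)+\sigma$. The returned error is at most $(1+s)\epsilon^*(B)+5\sigma$, and $5\sigma\le\delta\epsilon^*(B)$ by (5). ∎

*Remark 1.* The caps $\bar u_i$ are never exceeded. If they are the only constraint, that is, if $B\ge\sum_i\bar u_i$, then the factor $5/4+\delta$ needs no extra resources.

*Remark 2.* The constant $1/4$ enters only through $\beta(1-\beta)\le1/4$. The additive prophet inequality of Hill and Kertz [14] has the same constant. Here it is paid once for the whole network, however many controlled agents an influence passes through.

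### C. Equal Budget and Mean-Square Accuracy

A schedule might save money by tolerating rare large errors. At equal budget, the factor $2$ holds against such schedules too.

Consider variables $\alpha,\mu\in\mathbb R^N$ and a symmetric matrix $Z$. Put $m=V\mu+b$ and $q_i=(VZV^\top)_{ii}+2b_i(V\mu)_i+b_i^2$. We impose the semidefinite constraints

$$0\le\alpha_i\le\kappa_i,\quad \sum_i\frac{\alpha_i}{h_i}\le B,\quad Z\succeq\mu\mu^\top,\quad q_i\le\epsilon^2,\quad
\begin{pmatrix}\alpha_i&m_i-\mu_i\\ m_i-\mu_i&q_i-Z_{ii}\end{pmatrix}\succeq0 .\tag{13}$$

**Theorem 2.** *Let $\epsilon>0$.*

*(i) If an admissible trajectory has $c\le B$ and $\limsup_T\frac1T\sum_{t\le T}e_i(t)^2\le\epsilon^2$ for every $i$, then (13) is feasible.*

*(ii) For any solution of (13), every nonzero admissible constant gain $a\ge\alpha$ has $\|e^a\|\le2\epsilon$. In particular, some constant input of cost at most $B$ has error at most $2\epsilon$.*

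*Proof.* (i) Take a limit law as in Section IV-A. The stationarity in (7) still holds. Set $\alpha=\mathbb E\,\mathsf a$, $\mu=\mathbb E\,\mathsf z$ and $Z=\mathbb E\,\mathsf z\mathsf z^\top$. Then $m_i=\mathbb E\,\mathsf e_i$ and $q_i=\mathbb E\,\mathsf e_i^2$. For every real $t$, convexity gives $(t-\mathsf z_i)^2\le(t-\mathsf e_i)^2+\mathsf a_it^2$. Hence

$$\alpha_it^2-2t(m_i-\mu_i)+q_i-Z_{ii}\ge0\quad\text{for all }t.\tag{14}$$

This is equivalent to the last constraint in (13). The others are immediate.

(ii) Scale the errors so that $\epsilon=1$, and let $\Sigma=Z-\mu\mu^\top\succeq0$. Define the mean–variance scores

$$P_i=1+m_i-\tfrac12(q_i-m_i^2),\qquad P_i'=1+\mu_i-\tfrac12\Sigma_{ii}.$$

We have $0\le q_i-m_i^2=(V\Sigma V^\top)_{ii}\le\sum_jV_{ij}\Sigma_{jj}$. This gives $P\ge VP'+b$. Together with $q_i\le1$, it also gives $(1+m_i)^2/2\le P_i\le2$.

The score $P_i$ is the maximum over $t$ of $t+\frac12-\frac12(t^2-2tm_i+q_i)$, attained at $t=1+m_i$. The score $P_i'$ is the same maximum with $(\mu_i,Z_{ii})$ in place of $(m_i,q_i)$. Evaluating the latter expression at $t=1+m_i$ and using (14),

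$$P_i'\ge P_i-\tfrac12\alpha_i(1+m_i)^2\ge(1-\alpha_i)P_i\ge(1-a_i)P_i .$$

Thus $P\ge MP+b$, with $M$ as in Lemma 1. Iterating gives $e^a\le P\le2\cdot\mathbf 1$. Negating $b$ and $\mu$ gives $e^a\ge-2\cdot\mathbf 1$. ∎

## V. OPTIMALITY OF THE FACTOR 5/4

In this section $H=I$, $\bar u_i=1$ and $B=N$. Every gain in $[0,1]^N$ is then affordable, so extra budget is of no use. We use the opinion scale $[-5/4,5/4]$. An affine change maps it to $[0,1]$ and preserves ratios of errors.

For an FJ matrix (2), the dynamics read

$$x_i(t)=(1-\lambda_i)\big[(1-a_i(t))x_i(t-1)+a_i(t)d_i\big]+\lambda_i\,(Wx(t))_i .\tag{15}$$

Let $1/\eta$ be a large integer. All constants in $O(\cdot)$ are absolute.

Our networks are arranged in levels, with a single root at level $0$. Every other agent has parents in the preceding level. An edge between levels $l-1$ and $l$ has weight $(\eta/N)^l$, and $W$ is the random-walk matrix of this undirected graph. Apart from the root, $(Wx)_i$ is therefore the mean opinion of the parents of $i$, up to $O(\eta)$.

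There are five types of agents.

| Type | Target | $\lambda_i$ | Parents |
|---|---|---|---|
| root | $1/2$ | $\eta$ | none |
| switch | $-1/2$ | $\lambda_{\rm sw}\le\eta$ | the root |
| filter $\pm$ | $0$ | $\eta$ | a switch |
| averager $\pm$ | $0$ | $\eta^4$ | a filter of the same sign |
| reader $\pm$ | $\pm5/4$ | $1-\eta$ | filters or an averager of the same sign |

We use three consequences of (15).

- **(R1)** Under any input, a reader is within $O(\eta)$ of the mean of its parents.
- **(R2)** Under any input, an agent with target $0$ satisfies $(x_i(t))_+\le(1-\lambda_i)(x_i(t-1))_++\lambda_i((Wx(t))_i)_+$. The same holds for $-x$.
- **(R3)** An agent with $\lambda_i\le\eta$ and gain $1$ is within $O(\eta)$ of its target. With gain $0$, it relaxes toward $(Wx)_i$ at rate $\lambda_i$.

A *cell* consists of a switch and its two filters, one of each sign. When the root has gain $1$, (R3) gives the cell two modes.

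- In *mode $+$*, the filter $-$ has gain $1$ and the other two agents have gain $0$. The switch settles at $1/2$, and the filters $(+,-)$ settle at $(1/2,\,0)$.
- In *mode $-$*, the filter $-$ has gain $0$ and the other two agents have gain $1$. The switch settles at $-1/2$, and the filters settle at $(0,\,-1/2)$.

These values hold up to $O(\eta)$. Under any sequence of modes, the opinions in the cell eventually stay within $O(\eta)$ of $[-1/2,1/2]$. Their long-run errors are therefore at most $1+O(\eta)$.

**Theorem 3.** *For every $\delta>0$ there is an FJ network on a weighted tree with eight agents on which every admissible constant input has error at least $(5/4-\delta)\,\epsilon^*(B)$.*

*Proof.* Take the root, one cell with $\lambda_{\rm sw}=\eta$, an averager below each filter, and a reader below each averager.

Give the root gain $1$, and give the averagers and readers gain $0$. Alternate the two modes in phases of $\eta^{-3}$ rounds. Since $(1-\eta)^{\eta^{-2}}\le\eta$, the cell settles up to $O(\eta)$ in the first $2\eta^{-2}$ rounds of each phase. The filters thus have means $\pm1/4+O(\eta)$ over any full period.

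An averager forms an exponentially weighted mean, whose weights vary by a factor $1+O(\eta)$ within a period. So the averagers eventually stay at $\pm1/4+O(\eta)$. By (R1) the readers have errors $1+O(\eta)$. Hence $\epsilon^*(B)\le1+O(\eta)$.

Under a constant input, the opinions converge. Suppose that the limiting opinion of the switch is at most $0$. Applying (R2) twice and then (R1), we see that the reader $+$ has limiting opinion at most $O(\eta)$. Its error is at least $5/4-O(\eta)$. If the switch has a positive limit, the same holds for the reader $-$. ∎

For computational hardness, we replace the average over time by an average over many cells. We use the following theorem of Austrin, Guruswami and Håstad [15]. For every fixed $k\ge1$, given a $(2k+1)$-uniform hypergraph, it is NP-hard to distinguish these two cases:

- *Balanced:* some two-coloring gives every hyperedge at least $k$ vertices of each color.
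- *Not colorable:* every two-coloring leaves some hyperedge monochromatic.

**Theorem 4.** *For every fixed $\delta\in(0,1/4)$, it is NP-hard to approximate $\epsilon^*(B)$ within a factor $5/4-\delta$. It is also NP-hard to find a constant input whose error is within this factor of the best constant input. Both statements hold for FJ networks on connected, weighted, undirected graphs, with $H=I$ and a budget that does not bind.*

*Proof.* Take $k=1/\eta$ and a hypergraph on $n$ vertices. The network has the root and one cell per vertex, with $\lambda_{\rm sw}=\eta^3/n$. Each hyperedge has one reader of each sign. Its parents are the filters of that sign in the cells of the hyperedge. The construction has polynomial size.

*Balanced case.* Give the root gain $1$ and the readers gain $0$. Keep each cell in the mode given by its color. In every hyperedge, a fraction $1/2+O(\eta)$ of the cells is in each mode. The readers settle at $\pm1/4+O(\eta)$, so this constant input has error at most $1+O(\eta)$.

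*Not colorable case.* Consider any schedule and any initial condition. Let $\xi_j(t)$ be the maximum of $-1/2$ and the opinion of switch $j$. By (15),

$$\xi_j(t)\le\xi_j(t-1)+\tfrac52\lambda_{\rm sw}.$$

The total decrease of $\xi_j$ exceeds its total increase by at most $5/2$. Hence

$$\sum_{t\le T}\sum_j|\xi_j(t)-\xi_j(t-1)|\le5\eta^3T+\tfrac52n .$$

Divide time into blocks of $\eta^{-2}$ rounds. In infinitely many blocks, every $\xi_j$ stays within $6\eta$ of its value at the start of the block.

Fix such a block, and color $j$ according to whether $\xi_j>0$ at its start. Some hyperedge is monochromatic. Suppose that all its vertices start with $\xi_j\le0$. Its switches then have opinions at most $6\eta$ throughout the block. By (R2), its filters $+$ have opinions at most $O(\eta)$ at the end of the block. By (R1), its reader $+$ then has error at least $5/4-O(\eta)$.

If instead all its vertices start with $\xi_j>0$, its switches stay above $-6\eta$. The same argument applies to the reader $-$. Thus $\mathcal E\ge5/4-O(\eta)$ for every schedule.

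For small $\eta$, the two cases differ by a factor greater than $5/4-\delta$. The error of a given constant input is computable by linear algebra, so both claims follow. ∎

## VI. ONLINE CONTROL ALGORITHM

We now let $H$ be unknown. As in [1], the planner knows $V$ and observes $x(t)$ exactly. It also knows the caps, and hence the bounds $h_i\le1/\bar u_i$. Algorithm 1 assumes that each susceptibility equals its upper bound until an observation shows otherwise.

**Algorithm 1 (Online control with heterogeneous targets).**

1. Set $\hat h_i=1/\bar u_i$ for all $i$.
2. Compute a constant input $u$ by Theorem 1, with $\hat H$ in place of $H$.
3. Apply $u$, observe $x(t)$, and compute $z(t)=V^{-1}x(t)-d$.
4. For every $i$ with $u_ie_i(t-1)\ne0$, set $\hat h_i=\dfrac{e_i(t-1)-z_i(t)}{u_i\,e_i(t-1)}$.
5. If an estimate changed, go to step 2. Otherwise go to step 3.

**Theorem 5.** *Let $V$ be known and invertible, and let the opinions be observed exactly. Algorithm 1 applies admissible inputs, spends at most $KB$ in every round, and changes its input at most $N$ times. From every initial condition,*

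$$\lim_{t\to\infty}\|x(t)-d\|\le\Big(1+\frac1K+\delta\Big)\,\epsilon^*(B),$$

*where $\epsilon^*(B)$ is the optimum for the true susceptibilities.*

*Proof.* By (4), step 4 sets $\hat h_i=h_i$. So each estimate changes at most once, and $h_i\le\hat h_i\le1/\bar u_i$ throughout. Admissibility and the cost bound follow from Theorem 1.

Any schedule $u'$ for $H$ is reproduced under $\hat H$ by the smaller inputs $h_iu_i'/\hat h_i$. The optimum for $\hat H$ is therefore at most $\epsilon^*(B)$.

After the last change, every agent in every round has either $\hat h_i=h_i$ or $u_ie_i(t-1)=0$. From then on, the true trajectory coincides with a trajectory of the model $\hat H$ under the constant input $u$. Theorem 1 applies to it. ∎

*Remark 3.* The estimates need not all become correct. A susceptibility that is never revealed has no effect on the trajectory, so no exploration phase is needed.

## VII. CONCLUSIONS

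We have determined the worst-case loss of accuracy from using a constant input to hold heterogeneous targets, when the budget may be enlarged fourfold or only per-agent caps apply. The loss is a factor of $5/4$, independent of the size of the network. It is attained in polynomial time up to any $\delta>0$, and improving on it is NP-hard.

At exactly equal budget, the best factor lies between $5/4$ and $2$, and we have not determined it. Our guarantees concern long-run error with exact observations. Finite deadlines and noisy observations remain to be treated for heterogeneous targets.
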